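# How Much Does Annealing Help? The Worst-Case Performance of Annealed Replication

Claude

*Autonomous unpublished manuscript*

**Abstract**

Annealed replication searches for a large clique by running replicator dynamics on a regularized Motzkin–Straus program while the regularization parameter is varied. We determine its worst-case approximation ratio, up to an absolute constant, for every schedule. The analysis concerns the continuous-time dynamics, started at the barycenter, with each stage run to convergence and with final parameter in $]0,\frac12]$. On graphs whose complement has least eigenvalue at least $-t$, the ratio is $\Theta(t^2)$ without annealing and $t+O(1)$ with a suitable schedule. If the order $n$ is prescribed instead, the worst-case loss over $t$ without annealing is $\Theta((\log n/\log\log n)^2)$. For a schedule fixed in advance, $\Theta(\log n)$ stages are necessary and sufficient to make this loss bounded. Finally, unless $NP\subseteq BPP$, no polynomial-time algorithm improves on the ratio $t$ by more than a constant factor.

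## 1 Introduction

Unless $P=NP$, the maximum clique problem (MCP) cannot be approximated within $n^{1-\epsilon}$ in polynomial time [24]. Worst-case ratios that depend on $n$ alone therefore say little about the relative merits of clique heuristics, and these are usually compared by experiment.

One such heuristic is the *annealed replication* of Bomze, Budinich, Pelillo and Rossi [4]. It maximizes $x'(A+\alpha I)x$ over the simplex by replicator dynamics, where $A$ is the adjacency matrix, and raises $\alpha$ in stages from a negative to a positive value. Negative values destabilize certain maximal cliques, and on benchmark graphs the method usually beats the plain dynamics of [3]. The analysis in [4] concerns local stability, however, and does not bound the size of the clique that is reached. This paper asks whether annealing provably helps, by how much, and how slowly one has to anneal. Such questions are classical for simulated annealing [9, 23], but we have not found them raised for annealed replication.

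They have a sharp answer in terms of the least eigenvalue $-t$ of the complementary graph. Let $s^-<t\le s^+$ be the two consecutive values of $1-\alpha$ in the schedule that enclose $t$, and define $\ell(\rho)\ge1$ by $\ell(\rho)^{\ell(\rho)}=\rho$. For the continuous-time model specified in Section 2, we show that the worst-case ratio has the order
$$
t\,\min\{\,t/s^-,\ \ell(s^+/t)^2\,\}.
$$

The relevance of this eigenvalue is known. Spectral thresholds for the regularization parameter appear in [4, Proposition 5] and [22], and the least eigenvalue governs uniqueness of equilibria in the related network games of [5]. The fact that one convex program yields a $t$-approximation follows by combining Luz's bound [16] with the argument of Motzkin and Straus [20], and we do not claim it as new. Our contribution is the analysis of the dynamics after concavity is lost, together with matching examples.

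We also prove that approximation within a small constant times $t$ is hard. The best bounds we know of for this class come from complements of maximum degree $t$. They are of order $t/\log^4t$ [6] and, by reduction from Unique Games, $t/\log^2t$ [1]. Bounded-degree instances cannot give a linear bound [2]. Linear hardness is known for claw-free graphs and for set packing [13, 14], but the parameters of those problems do not bound the least eigenvalue.

Section 2 fixes the model. Section 3 contains the performance guarantees, and Section 4 studies two families of graphs that mislead the heuristic. These results are combined in Section 5. Section 6 proves the hardness theorem, and Section 7 lists some open points.

## 2 Annealed replication and its outcomes

### 2.1 The parametrized program and the complementary graph

Let $G$ be a graph with $n$ vertices, clique number $\omega$ and adjacency matrix $A$. Let $H$ be its complement, with adjacency matrix $B$. We write $e$ for the all-ones vector, $J=ee'$, and $\Delta=\{x\ge0:e'x=1\}$. A vertex set $C$ has indicator vector $1_C$ and characteristic vector $x^C=1_C/|C|$. Put
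$$
s=1-\alpha,\qquad Q_s=B+sI,\qquad g_s(x)=x'Q_sx .
$$
Since $A+\alpha I=J-Q_s$, maximizing $x'(A+\alpha I)x$ over $\Delta$ amounts to minimizing $g_s$. The replicator equations read
$$
\dot x_i=x_i\,[\,g_s(x)-(Q_sx)_i\,]. \tag{1}
$$
A point $x\in\Delta$ is a *KKT point for $s$* if $Q_sx\ge g_s(x)e$. Equality then holds on the support of $x$. We recall the following facts [3, 4, 15].

**Theorem 1** *Every trajectory of (1) in $\Delta$ converges, and $g_s$ does not increase along it. The limit of an interior trajectory is a KKT point. If $0<s<1$, almost every trajectory converges to $x^C$ for a maximal clique $C$, where $g_s(x^C)=s/|C|$.*

We shall also use the Lotka–Volterra system
$$
\dot y_i=y_i\,[\,1-(Q_sy)_i\,],\qquad y\ge0,\ y\neq0. \tag{2}
$$
Put $\mu=e'y$ and $x=y/\mu$. Then $\dot\mu=\mu(1-\mu g_s(x))$, and $\dot x$ is $\mu$ times the right-hand side of (1). Hence $x$ follows a trajectory of (1), whatever the initial scale of $y$ (cf. [10]).

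Our graph parameter is
$$
t(G)=\max\{1,\,-\lambda_{\min}(B)\}.
$$
By Weyl's inequality, the second largest eigenvalue of $A$ satisfies $\lambda_2(G)\le t(G)-1$. If $t\ge t(G)$, then $Q_t$ is positive semidefinite. For every clique $K$ of $G$, every $y\ge0$ and $0\le s\le t$, the Cauchy–Schwarz inequality therefore gives
$$
1_K'Q_sy\le 1_K'Q_ty\le\sqrt{t\,|K|\;y'Q_ty}. \tag{3}
$$

### 2.2 Schedules and runs

A *schedule* $\Sigma$ is a sequence $\alpha_1<\dots<\alpha_p$ with $0<\alpha_p\le\frac12$. We describe it by the numbers $s_j=1-\alpha_j$, so that $s_1>\dots>s_p$ and $\frac12\le s_p<1$. The case $p=1$ is the plain replicator heuristic.

An implementation stops each stage at a finite tolerance, so the state remains in the interior of $\Delta$. We model this by an *$\eta$-run*, where $\eta>0$:

1. Start at the barycenter $e/n$.
2. For $j=1,\dots,p$, follow (1) with $s=s_j$ for a finite positive time, ending within distance $\eta$ of the limit of the current trajectory.
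3. If the limit in stage $p$ is $x^C$ for a maximal clique $C$, return $C$.
4. Otherwise multiply the coordinates by factors in $[1,1+\eta]$ and renormalize, so that the new trajectory for $s_p$ converges to some $x^C$ with $C$ a maximal clique. Return $C$.

By Theorem 1, almost every choice of factors works in step 4. A clique is an *outcome* of $\Sigma$ if it is returned by $\eta$-runs for arbitrarily small $\eta$. There are finitely many cliques, so for small enough $\eta$ every run returns an outcome. For $t\ge1$ we study
$$
\mathcal R(\Sigma,t)=\sup\{\,\omega(G)/|C| \;:\; t(G)\le t,\ C\text{ an outcome of }\Sigma\text{ on }G\,\}.
$$
In our lower-bound examples *all* outcomes are small, so nothing depends on unfavorable stopping times or perturbations.

Given $t$, let $s^-$ be the largest $s_j<t$. Let $s^+$ be the smallest $s_j\ge t$, with $s^+=\infty$ if there is none. Recall that $\ell(\rho)^{\ell(\rho)}=\rho$ for $\rho\ge1$. Thus $\ell(1)=1$ and $\ell(\rho)\sim\log\rho/\log\log\rho$. We set $\ell(\infty)=\infty$.

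## 3 Bounds for the size of the clique found

We first remove the tolerance from the analysis.

**Proposition 2** *Let $C$ be an outcome, $m=|C|/s_p$ and $x^0=e/n$. There are points $x^1,\dots,x^p$ such that, for each $j\geq 1$:*

*(a) $x^j$ is a KKT point for $s_j$, and $g_{s_j}(x^j)\ge1/m$;*

*(b) $g_{s_j}\ge1/m$ along the whole forward trajectory of (1) with $s=s_j$ starting at $x^{j-1}$.*

**Proof.** Take $\eta$-runs returning $C$, with $\eta\to0$. Pass to a subsequence along which the final state of each stage $j$ converges to a point $x^j$. The KKT points for $s_j$ form a closed set, so $x^j$ is one of them.

The current value of $g$ does not increase during a stage or when $s$ is lowered. Step 4 changes it by $O(\eta)$, and its final limit is $1/m$. It is therefore at least $1/m-O(\eta)$ at the end of stage $j$. The same estimate holds at the limit of that stage's trajectory, and hence along the whole trajectory. Now let $\eta\to0$ and use continuous dependence on the initial point. □

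The next bounds use only the KKT conditions. The statement about $\lambda_2$ is an instance of the classical theory of quasiconcave quadratic forms [18].

**Proposition 3** *Let $t\ge t(G)$, and let $x$ be a KKT point for $s>0$.*

*(a) If $s\ge t$, or if $s>1+\lambda_2(G)$, then $g_s(x)\le s/\omega$.*

*(b) If $s\le t$, then $g_s(x)\le t^2/(s\omega)$.*

**Proof.** Let $K$ be a maximum clique. For (a) it suffices to show that $x$ is globally optimal, since $g_s(x^K)=s/\omega$. For $s\ge t$ this follows from convexity.

Suppose $s>1+\lambda_2(G)$, and put $M=A+\alpha I$ and $f=x'Mx$. All eigenvalues of $M$ except possibly the largest are negative. We have $(Mx)_i=f$ on the support of $x$, and $0\le(Mx)_i\le f$ elsewhere. There are three cases.

- If $f>0$, then $M$ is negative semidefinite on $\{z:z'Mx=0\}$. Hence $z'Mz\le(z'Mx)^2/f\le f$ for all $z\in\Delta$.
- If $f=0$, then $Mx=0$. The largest eigenvalue of $M$ is zero, and the objective is concave.
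- If $f<0$, then $x>0$ and $Ax<-\alpha x$. The Perron root of $A$ is below $-\alpha$, and the objective is again concave.

For (b), the KKT conditions and (3) give
$$
\omega\,g_s(x)\le1_K'Q_sx\le\sqrt{t\omega\,g_t(x)}\le\sqrt{t\omega\,(t/s)\,g_s(x)} ,
$$
and the claim follows. □

Part (b) ignores how $x$ was reached. If all coordinates of a solution of (2) start small, the difference between $Q_s$ and $Q_t$ is immaterial for a while. During that period a large clique must gain weight, which leads to a second bound.

**Proposition 4** *Let $t\ge t(G)$ and $0<s\le t\le S$. Let $y^0\neq0$ satisfy $0\le y^0\le e/S$ and $(y^0)'Q_sy^0\le e'y^0$. Suppose that $g_s\ge1/m>0$ along the trajectory of (1) starting at $y^0/e'y^0$. If $K$ is a clique with $y_i^0\ge1/(2S)$ for all $i\in K$, then*
$$
|K|\le2tm\,\ell(S/t)^2 .
$$

**Proof.** Assume $K\ne\emptyset$. Let $y(\tau)$ solve (2) with $y(0)=y^0$, and write $\mu=e'y$ and $g=g_s(y/\mu)$. Initially $\mu g\le1$. Since $\dot g\le0$, we have $\frac{d}{d\tau}(\mu g)\le\mu g(1-\mu g)$, so $\mu g\le1$ at all times. Consequently
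$$
y'Q_sy=\mu^2g\le\mu\le m. \tag{4}
$$

Put $T=\log(S/t)$. As $\dot y_i\le y_i$, all coordinates are at most $1/t$ on $[0,T]$. On this interval (4) gives
$$
y'Q_ty\le y'Q_sy+t\,y'y\le2m .
$$
Let $\kappa=\sqrt{|K|/(2tm)}$. By (3), the average of $(Q_sy)_i$ over $i\in K$ is at most $1/\kappa$ on $[0,T]$. Integrating (2), we find that the geometric mean of the $y_i(T)$, $i\in K$, is at least
$$
\frac1{2S}\exp(T-T/\kappa)=\frac1{2t}\exp(-T/\kappa).
$$
Their arithmetic mean is at most $m/|K|$ by (4). Thus $\kappa^2\le\exp(T/\kappa)$, that is, $\kappa^{2\kappa}\le S/t$. This implies $\kappa\le\ell(S/t)$. □

Together these estimates give the performance guarantee.

**Theorem 5** *Let $t\ge t(G)$, let $C$ be an outcome of $\Sigma$, and put $m=|C|/s_p\le2|C|$. Then*
$$
\omega\le m\,\min\{\,s^+,\ \ t^2/s^-,\ \ 6t\,\ell(s^+/t)^2\,\}. \tag{5}
$$
*If $s^+=\infty$, then also*
$$
\omega\le2mt\,\ell(1+n/t)^2. \tag{6}
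$$
*Moreover, $\omega\le m s_j$ for every $j$ with $s_j>1+\lambda_2(G)$.*

**Proof.** The first two bounds in (5) and the last assertion follow from Propositions 2(a) and 3.

For the third bound, let $S=s^+=s_j$ be finite, so that $s^-=s_{j+1}$. Put $y^0=x^j/g_S(x^j)$. Then $Q_Sy^0\ge e$, with equality on the support. Hence $y^0\le e/S$ and
$$
(y^0)'Q_{s^-}y^0\le(y^0)'Q_ty^0\le(y^0)'Q_Sy^0=e'y^0\le m .
$$
Split a maximum clique into $K_1$, where $y_i^0\ge1/(2S)$, and the remainder $K_2$. Propositions 2(b) and 4 give $|K_1|\le2tm\,\ell(S/t)^2$. For $i\in K_2$ we have $(By^0)_i>\frac12$. By (3), $|K_2|/2\le\sqrt{t|K_2|m}$, so $|K_2|\le4tm$. Adding the two estimates proves (5).

For (6), apply Proposition 4 to the first stage, with $S=n+t$ and $y^0=e/S$. Its hypotheses hold because $Q_{s_1}y^0\le e$. □

## 4 Dynamic analysis of two families of graphs

Both families are described through the complement $H$, and adjacency in this section refers to $H$. Each graph has three vertex classes that form an equitable partition: the number of neighbors a vertex has in a class depends only on its own class. Until step 4 of a run, the state is therefore constant on each class.

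Let $I_X$ be the diagonal indicator matrix of a vertex set $X$. We use one spectral estimate repeatedly. If a complete graph on $X$ is fully joined to an independent set $Y$, the resulting adjacency matrix is
$$
1_{X\cup Y}1_{X\cup Y}'-I_X-1_Y1_Y'\ \succeq\ -I_X-|Y|\,I_Y. \tag{7}
$$

The first family defeats all schedules.

**Proposition 6** *For every integer $k\ge1$ there is a graph with $t(G)\le k+2$ and $\omega\ge2k$ on which every outcome of every schedule has two vertices.*

**Proof.** Take two complete graphs $W_1,W_2$, each with $k(k+1)$ *ordinary* vertices and one *special* vertex. Take also two independent sets $U_1,U_2$ of size $k$, and join $U_i$ fully to $W_i$. Split the ordinary vertices of $W_{3-i}$ into $k$ groups of size $k+1$, and join each group to its own vertex of $U_i$. Then $U=U_1\cup U_2$ is a clique of $G$.

The edges of $H$ split into two graphs of the form (7) and $2k$ disjoint stars. A star with center $c$ and leaves $l$ has quadratic form
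$$
2x_c\sum_lx_l\ge-x_c^2-(k+1)\sum_lx_l^2 .
$$
Adding these estimates gives $B\succeq-(k+2)I$.

Let $u,w,z$ be the coordinates at a vertex of $U$, an ordinary vertex and a special vertex. With $\sigma=k(k+1)w+z$, the corresponding entries of $Q_sx$ are
$$
\sigma+su+(k+1)w,\qquad \sigma+(s-1)w+(k+1)u,\qquad \sigma+(s-1)z+ku .
$$
Therefore
$$
\frac{d}{d\tau}\log\frac uw=(s-k-1)(w-u)-w,\qquad
\frac{d}{d\tau}\log\frac zw=(1-s)(z-w)+u .
$$
For every $s$, the first derivative is negative when $u=w$ and the second is positive when $z=w$. Hence $u<w<z$ at all positive times of a run, and in particular $z\ge1/n$.

In the last stage the second derivative is at least $(1-s_p)(1-w/z)/n$, so $w/z\to0$. The trajectory thus converges to the characteristic vector of the two special vertices, which form a maximal clique of $G$. □

The second family exploits a gap in the schedule. A class $P$ slows the growth of a large clique $U$ slightly, but for a long time. This allows a third class $W$ to overtake $U$ and eliminate it.

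**Proposition 7** *Let $h,k\ge2$ be powers of two with $L=h/k^2\ge2$, and let $q=hk^{40k}$. There is a graph with at most $q^2$ vertices and $t(G)\le3h$ with the following property. If a schedule has no $s_j$ in $]L/2,q[$, then each of its outcomes satisfies $\omega/|C|\ge hk^2/3$.*

**Proof.** *Construction.* Put $r=q/k$ and $R=hk^2$. Choose a set $X$ of $r$ elements of the field $\mathbb F_q$, and let $P=X\times\mathbb F_q$. The *columns* are the $r$ sets $\{a\}\times\mathbb F_q$. The *lines* are the $kq$ sets $\{(a,ca+b):a\in X\}$, where $b\in\mathbb F_q$ and $c$ ranges over $k$ fixed slopes. Two points lie on at most one common column or line, and we join them if there is one. Each point then has $d=q-1+k(r-1)<2q$ neighbors in $P$.

For each line, add $h$ new vertices and join them to all its points. These vertices form an independent set $U$ of size $hkq=rR$. Split $U$ arbitrarily into $r$ groups of size $R$. For each group, add two new disjoint complete graphs of order $L$ and join both fully to the group. Let $W$ be the set of these $2rL$ vertices.

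We have $n=r(q+R+2L)\le q^2$ and $\omega\ge rR$. The set $P\cup W$ is covered by $3r$ complete subgraphs of $H$. It therefore suffices to bound the spectrum and to show that every outcome avoids $U$.

*Spectrum.* We split $B$ into three parts and bound each below in the semidefinite order. The columns and the complete graphs in $W$ contribute at least $-I_P-I_W$. By (7), the lines with their attached vertices contribute at least $-kI_P-hI_U$. The edges between $U$ and $W$ form disjoint copies of $K_{R,2L}$, and contribute at least $-\sqrt2\,h\,I_{U\cup W}$. Hence $B\succeq-3hI$.

*The state before the gap.* If a vector takes the values $u,v,w$ on $U,P,W$, its image under $Q_s$ takes the values
$$
su+rv+2Lw,\qquad (s+d)v+khu,\qquad (s+L-1)w+Ru. \tag{8}
$$
We claim that, for small $\eta$, the first stage with $s\le L/2$ starts from a state with
$$
u\le5v,\qquad u\le5w. \tag{9}
$$
This is clear if it is stage 1. Otherwise the preceding stage has a parameter $S\ge q>3h$, and its limit is the unique minimizer of $g_S$. Scale this limit to a vector $y$ with $Q_Sy\ge e$ and equality on the support. Then $u\le1/S$, and (8) gives
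$$
(S+d)v\ge1-kh/S\ge\tfrac34,\qquad (S+L-1)w\ge1-R/S\ge\tfrac34 .
$$
So $v,w\ge1/(4S)\ge u/4$, and (9) holds near this limit.

*Crossing the gap.* For $s\le L/2$, both (1) and (2) satisfy
$$
\frac{d}{d\tau}\log\frac uw=(R-s)u-(L+1-s)w-rv\ \le\ Ru-\tfrac12Lw-rv. \tag{10}
$$
Follow the trajectory of the first such stage in the form (2), scaled so that $v(0)=1/(4q)$. Let $T=\log(q/(5R))$, so that $T\ge36k\log k$. From (9) and $\dot u\le u$ we get
$$
Ru(\tau)\le\tfrac14\exp(\tau-T).
$$
On $[0,T]$ we thus have $khu\le\frac18$. Since $s+d\le3q$, it follows that $\dot v>0$ whenever $v=1/(4q)$. Hence $rv\ge1/(4k)$ throughout $[0,T]$. Integration of (10) yields
$$
\frac{u(T)}{w(T)}\le5\exp\Big(\frac14-\frac T{4k}\Big)\le7k^{-9}\le\frac1{4k^4}=\frac L{4R}.
$$

By (10), the ratio $u/w$ decreases whenever $Ru\le Lw/2$. The limit $x\in\Delta$ of this stage therefore satisfies $Ru\le Lw/4$. It is a KKT point, so (8) also gives $2Lw\ge g_s(x)\ge1/(2n)$. This lower bound on $w$ does not depend on the run. For small $\eta$ the stage consequently ends with $Ru\le Lw/3$, and by (10) this inequality persists through all later stages.

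*The final perturbation.* Step 4 may destroy the symmetry. Fix one group of $U$. Let $\xi$ be its total mass, and let $\zeta_1,\zeta_2$ be the masses of its two complete graphs in $W$. At the end of stage $p$, and after the perturbation if there is one, we have
$$
\xi\le\tfrac12\min\{\zeta_1,\zeta_2\}. \tag{11}
$$
Write $g=g_{s_p}(x)$. Since $s_p<1$, equation (1) gives $\dot\xi/\xi\le g-\zeta_1-\zeta_2$ and $\dot\zeta_i/\zeta_i\ge g-\zeta_i-\xi$. Hence
$$
\frac{d}{d\tau}\log\frac{\xi}{\zeta_i}\le\xi-\zeta_{3-i},\qquad i=1,2 .
$$
So (11) persists, and it holds at the limit $x^C$. If $C$ met the group, then by (11) it would also meet the attached complete graphs. This is impossible, because $C$ is independent in $H$. Thus $C\cap U=\emptyset$ and $|C|\le3r$. □

## 5 The performance of an annealing schedule

The guarantees and the examples match for all values of the parameters.

**Theorem 8** *For every schedule $\Sigma$ and every $t\ge1$, put*
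$$
\kappa=\min\{\sqrt{t/s^-},\ \ell(s^+/t)\}.
$$
*Then*
$$
10^{-6}\,t\kappa^2\le\mathcal R(\Sigma,t)\le12\,t\kappa^2 .
$$
*If some $s_j$ lies in $[t,t+1]$ and $\alpha_p\le1/(t+2)$, then $t-3\le\mathcal R(\Sigma,t)\le t+2$.*

**Proof.** Both upper bounds follow from (5). For the second, note that $s^+/s_p\le t+2$.

If $t\ge3$, apply Proposition 6 with $k=\lfloor t\rfloor-2$. Together with the trivial bound $\mathcal R\ge1$, this gives for all $t$
$$
\mathcal R(\Sigma,t)\ge\max\{1,t-3\}\ge t/4 .
$$
This proves the second lower bound, and also the first when $\kappa<80$.

Let $\kappa\ge80$, so that $t\ge3200$. Let $h$ and $k$ be the largest powers of two with $h\le t/3$ and $k\le\kappa/40$. Then $k\ge2$, and in the notation of Proposition 7,
$$
\frac L2\ge\frac t{12}\cdot\frac{1600}{\kappa^2}\ge100\,s^-\ge\max\{1,s^-\},\qquad q\le t\kappa^\kappa\le s^+ .
$$
No $s_j$ lies in $]L/2,q[$. Hence $\mathcal R(\Sigma,t)\ge hk^2/3\ge(t/18)(\kappa/80)^2$. □

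For the plain heuristic, $s^+=\infty$ and $\frac12\le s^-<1$, so its ratio is $\Theta(t^2)$. A schedule that starts at $s_1\ge t$ and at most halves $s$ in each step has ratio at most $4t$, by (5).

Geometric cooling is also necessary for a linear ratio. Suppose $s_j/s_{j+1}=\rho\ge4$, and take $t=\sqrt{s_js_{j+1}}$. Then $\kappa^2=\min\{\sqrt\rho,\ell(\sqrt\rho)^2\}$, which tends to infinity with $\rho$. Thus a family of schedules has ratio $O(t)$ uniformly for $1\le t\le s_1$ if and only if its quotients $s_j/s_{j+1}$ are bounded.

We can now determine what a given number of stages achieves when only the order of the graph is known. Let $\Lambda(\Sigma,n)$ be the maximum of $\omega(G)/(t(G)|C|)$ over all graphs with at most $n$ vertices and all outcomes $C$ of $\Sigma$.

**Theorem 9** *Let $n\ge2$ and $p\ge1$. Every schedule with $p$ stages satisfies*
$$
\Lambda(\Sigma,n)\ge10^{-6}\,\ell(n^{1/p})^2 .
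$$
*If $s_j=n^{1-j/p}$ for all $j<p$, then $\Lambda(\Sigma,n)\le16\,\ell(n^{1/p})^2$.*

**Proof.** Write $\kappa=\ell(n^{1/p})$. For the upper bound let $t=t(G)$. If $s^+$ is finite, then $s^+/t\le n^{1/p}$ and we use (5). Otherwise $1+n/t\le2n^{1/p}$, and we use (6) with the inequality $\ell(2\rho)\le2\ell(\rho)$.

For the lower bound, a complete graph shows that $\Lambda\ge1$, which suffices if $\kappa<168$. Otherwise let $k\ge2$ be the largest power of two not exceeding $\kappa/84$. At most $p-1$ of the $s_j$ lie in $[1,\sqrt n]$. This interval therefore contains an interval $]a,b[$ free of them, with
$$
b/a\ge n^{1/(2p)}=\kappa^{\kappa/2}\ge k^{42k}.
$$
Let $L$ be the power of two in $[2a,4a[$, and put $h=Lk^2$. Then
$$
q<4ak^{40k+2}\le ak^{42k}\le b\le\sqrt n .
$$
Proposition 7 supplies a graph with at most $n$ vertices, and gives $\Lambda\ge k^2/9\ge(\kappa/168)^2/9$. □

For $p=1$ the loss $\Lambda$ is $\Theta((\log n/\log\log n)^2)$. It can be kept bounded if and only if $p=\Omega(\log n)$.

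## 6 A hardness result

For rational $t\geq t(G)$, the ratio $t$ is attainable in polynomial time. One minimizes the convex function $g_t$ and then shifts mass as in [20], obtaining a clique with $1/|C|\le g_1(x)\le g_t(x)\le t/\omega$. We show that this is optimal up to a constant.

The reduction combines the equality test of Manurangsi, Nakkiran and Trevisan [17], used here with constant noise, the decoding of [11], the sparsification of [13, 14], and the conflict graph of [8]. The test has only $R$ accepting assignments over an alphabet of size $R$, and this keeps the least eigenvalue linear in $R$.

We need two known results. A *unique game* is a bipartite multigraph in which each edge $(a,b)$ carries a permutation $\pi$ of $\{1,\dots,N\}$. A labeling $\varphi$ satisfies the edge if $\varphi(a)=\pi(\varphi(b))$. The *value* is the largest fraction of edges satisfied by one labeling. The 2-to-2 Games Theorem [7, 12] has the following consequence.

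**Theorem 10** *For every $\delta>0$ there is an $N$ for which it is NP-hard to distinguish unique games of value at least $\frac13$ from those of value at most $\delta$.*

A *$\rho$-copy* of $z\in\mathbb Z_R^N$ keeps each coordinate independently with probability $\rho$, and otherwise resamples it uniformly. Let $T_\rho F(z)$ be the mean of $F$ over $\rho$-copies of $z$. The *influence* of coordinate $i$ on $F$ is the expected variance of $F$ in that coordinate.

**Theorem 11** *For every $R\ge2$ there is a $\vartheta>0$, independent of $N$, with the following property. If $F:\mathbb Z_R^N\to[0,1]$ has mean $1/R$ and all influences at most $\vartheta$, then $\mathbb E\,(T_{1/10}F)^3\le R^{-5/2}$.*

**Proof.** This is a special case of Mossel's theorem [19, Theorem 1.14]. The left-hand side equals $\mathbb E\,F(z^1)F(z^2)F(z^3)$ for three independent $\frac1{10}$-copies of a uniform point. In each coordinate their joint law has full support, and each copy has maximal correlation at most $\frac1{10}$ with the pair of the others. For any $\epsilon>0$ and small enough $\vartheta$, the cited theorem bounds the expectation by
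$$
\Gamma(1/R,\Gamma(1/R,1/R))+\epsilon .
$$
Here $\Gamma(a,b)$ is the probability that two standard normal variables with correlation $\frac1{10}$ lie below their $a$- and $b$-quantiles. Gaussian hypercontractivity [21] gives $\Gamma(a,b)\le(ab)^{10/11}$. The bound is thus at most $R^{-310/121}+\epsilon$, and $310/121>5/2$. □

**Theorem 12** *There is an absolute constant $c>0$ such that, for every sufficiently large fixed $t$, no polynomial-time algorithm approximates the MCP within $ct$ on graphs with $t(G)\le t$, unless $NP\subseteq BPP$.*

**Proof.** Let $R$ be large, take $\vartheta$ from Theorem 11, and apply Theorem 10 with $\delta=\vartheta^2R^{-5/2}/4$.

*The constraints.* A *table* is a map $\Phi:\mathbb Z_R^N\to\mathbb Z_R$ with $\Phi(z+je)=\Phi(z)+j$ for all $j\in\mathbb Z_R$. It is specified by $R^{N-1}$ variables with values in $\mathbb Z_R$. Give each right vertex $b$ of the game $R^2\deg(b)$ tables, and let $\nu$ be the total number of variables.

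To generate a constraint, choose a left vertex $a$ with probability proportional to its degree, and a uniform $z\in\mathbb Z_R^N$. Then make three independent readings. In each, choose a uniform edge $(a,b)$ with its permutation $\pi$, a uniform table $\Phi$ of $b$ and a $\frac1{20}$-copy $\tilde z$ of $z$, and read $\Phi(\tilde z\circ\pi)$. The constraint requires the three readings to agree.

Each reading involves a uniformly distributed variable. Conditionally on the other two readings, it involves any given variable with probability at most $R^{-2}$.

*Games of value at least $\frac13$.* Take a labeling $\varphi$ of this value, and let all tables of $b$ be $z\mapsto z_{\varphi(b)}$. The constraint holds if its three edges are satisfied and all three copies keep coordinate $\varphi(a)$. By Jensen's inequality this has probability at least $\gamma=60^{-3}$.

*Games of value at most $\delta$.* Fix any assignment of the variables. For $j\in\mathbb Z_R$, consider the fraction of the tables of $b$ that take the value $j$ at $z$. Let $F_{b,j}$ be the result of applying $T_{1/2}$ to this function of $z$. Let $F_{a,j}(z)$ be the average of $F_{b,j}(z\circ\pi)$ over the edges at $a$. All these functions have mean $1/R$, and the constraint holds with probability
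$$
\mathbb E_a\sum_j\mathbb E_z\,(T_{1/10}F_{a,j})^3. \tag{12}
$$

Call $a$ *exceptional* if some coordinate $i$ has influence above $\vartheta$ on some $F_{a,j}$, and label $a$ by such an $i$. Influences are convex and at most one. Hence, for at least a fraction $\vartheta/2$ of the edges at $a$, coordinate $\pi^{-1}(i)$ has influence at least $\vartheta/2$ on $F_{b,j}$.

The influences of $F_{b,j}$ sum to at most $\max_d d\,4^{-d}\le1$, by the orthogonal decomposition into degrees $d$. For each $b$, at most $2R/\vartheta$ coordinates therefore have influence at least $\vartheta/2$ for some $j$. Label $b$ by a random one of these, if any exist. If $\varepsilon$ is the probability that $a$ is exceptional, this labeling satisfies an expected fraction of at least $\varepsilon\vartheta^2/(4R)$ of the edges. Thus $\varepsilon\le R^{-3/2}$. By Theorem 11, the probability (12) is at most $2R^{-3/2}$.

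*Sparsification.* Draw $R\nu$ independent constraints, and let $D$ be a large absolute integer constant. Delete every constraint that

- repeats a variable,
- shares two variables with another drawn constraint, or
- contains a variable occurring in at least $DR$ other drawn constraints.

For a given constraint these events have probabilities at most $3/R^2$, $27/R$ and $9/D$, by union bounds and Markov's inequality. Their sum is at most $\gamma/40$ for large $D$ and $R$. With probability at least $0.9$, no more than $\gamma R\nu/4$ constraints are then deleted.

If the game has value at least $\frac13$, the assignment above satisfies at least $\gamma R\nu/2$ drawn constraints with probability at least $0.9$. So with probability at least $0.8$ it satisfies at least $\gamma R\nu/4$ surviving ones.

If the game has value at most $\delta$, the probability that some assignment satisfies $3\nu$ drawn constraints is at most
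$$
R^\nu\binom{R\nu}{3\nu}(2R^{-3/2})^{3\nu}\le(8R^{-1/2})^\nu\le0.1 .
$$

*The graph.* Each surviving constraint has exactly $R$ satisfying assignments, and any two of them differ in all three variables. Let $H$ have one vertex for each surviving constraint and each of its satisfying assignments. Join two vertices if they give different values to a common variable, and let $G$ be the complement of $H$. Then $\omega(G)$ is the largest number of surviving constraints that can be satisfied together.

For a variable $v$, let $J_v$ be the all-ones matrix on the vertices whose constraint contains $v$. Let $E_v$ indicate the pairs of these vertices that give $v$ the same value. Let $E$ indicate the pairs of vertices that belong to the same constraint. Equal pairs are included in both cases. Distinct surviving constraints share at most one variable, so
$$
B=\sum_v(J_v-E_v)-2(E-I).
$$
Each $E_v$ consists of all-ones blocks of order at most $DR$, and each vertex occurs in three of the matrices $E_v$. The matrix $E$ consists of all-ones blocks of order $R$. Since $J_v\succeq0$, we obtain $t(G)\le(3D+2)R$.

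The clique numbers in the two cases differ by a factor of at least $\gamma R/12$. Taking $R=\lfloor t/(3D+2)\rfloor$ completes the proof. □

## 7 Conclusions

In the model of Section 2, annealing reduces the worst-case ratio of the replicator heuristic from order $t^2$ to order $t$. Unless $NP\subseteq BPP$, no polynomial-time algorithm achieves a smaller order. Only the two stages on either side of $\alpha=1-t$ affect the order of the worst-case ratio. If the spectrum has been computed, one negative stage at that value suffices. If it has not, a geometric schedule with $O(\log n)$ stages achieves the same order for all graphs at once.

We have not bounded the time a stage needs to converge. Proposition 3 applies to any method that reaches KKT points, but Propositions 4, 6 and 7 are proved only for continuous time. It remains open whether Theorem 8 also holds for the discrete iteration used in the experiments of [4].
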